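# THE CHOICE OF NORM FOR STATISTICAL FUNCTIONALS: p-VARIATION ON GENERAL SAMPLE SPACES

Claude

*Autonomous unpublished manuscript*

A real Borel functional of the laws on a standard Borel space is uniformly Fréchet differentiable, along laws, for the norm of some uniform Donsker class if and only if it is consistent and its influence functions exist as uniform limits and form a uniform Donsker class. The norms come from an extension of $p$-variation which needs no ordering. For a nonaffine polynomial functional with a bounded kernel of Vapnik–Červonenkis (VC) type, the critical order of the remainder is $\min(2,2\beta)$, where $\beta$ is the decay exponent of the singular values of the kernel. The extended $p$-variation norms give every smaller order, uniformly over all laws, and at a suitable law no Donsker class gives a larger one. The critical order is 2 for nonaffine polynomial rank functionals on $\mathbb R^d$ and $1+1/d$ for the correlation integral. A quadratic functional with a symmetric indicator kernel is differentiable at each law for some Donsker norm if and only if the sections of the kernel form a VC class.

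*AMS subject classifications.* Primary 60F17, 62G20; secondary 26A45, 46G05.
*Key words and phrases.* Influence function, von Mises functional, uniform Donsker class, Young's inequality, coupling.

**1. Introduction.** To linearize a statistic $T(P_n)$ by a Fréchet derivative, one needs a norm large enough to make $T$ differentiable and small enough to keep $P_n-P$ of order $n^{-1/2}$. Dudley (1990, 1992) proposed looking for it among the suprema over universal Donsker classes, and showed that on the line the $p$-variation norms with $p>2$ are small enough, uniformly in $P$. For which functionals does a suitable norm exist, and how small can it make the remainder? This paper answers the first question for uniform Donsker classes, and the second for polynomial functionals with bounded kernels of VC type.

Let $X$ be a standard Borel space, $\mathscr P$ the set of laws on $X$, and $\mathscr M_0$ the space of finite signed measures of total mass 0. The empirical measure of $n$ i.i.d. observations from $P$ is $P_n$. Write
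$$\mu f:=\int f\,d\mu,\qquad \|\mu\|_{\mathscr F}:=\sup_{f\in\mathscr F}|\mu f|,\qquad \|\mu\|_{TV}:=|\mu|(X).$$
A function $T$ from $\mathscr P$ into a normed space is *Fréchet differentiable* at $P$ for a seminorm $\|\cdot\|$ if there is a linear map $L_P$ on $\mathscr M_0$, bounded for $\|\cdot\|$, such that
$$R(P,Q):=T(Q)-T(P)-L_P(Q-P)=o(\|Q-P\|),\qquad Q\in\mathscr P.$$
Thus differentiation is along laws. The differentiability is *uniform* if the bound on $L_P$ and the $o(\cdot)$ are uniform in $P$. The remainder has *order* $\gamma$ if it is $O(\|Q-P\|^\gamma)$.

Earlier results of this kind have mostly concerned particular operators on the line. Dudley (1994) found remainder bounds, best possible in a range of cases, for the inverse and composition operators. Dudley and Norvaiša (1999) treat these and others, including the product integral. Beutner and Zähle (2014) handle $V$-statistics on the line by integration by parts, and Cerreia-Vioglio et al. (2024) develop a calculus along laws for a metric given in advance. I know of no earlier characterization of the functionals for which a Donsker norm can be found.

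Theorem 4.2 gives such a characterization for uniform differentiability, in terms of the ordinary influence function. Theorem 4.1 gives one at a single law. It shows in particular that each uniform Donsker class $\mathscr F$ lies in another one, $\mathscr G$, such that any $\|\cdot\|_{\mathscr F}$-Lipschitz functional is differentiable for $\|\cdot\|_{\mathscr G}$ wherever it is differentiable for total variation. This is so even though $\|P_n-P\|_{TV}=2$ for nonatomic $P$. Compact differentiability cannot serve in place of differentiability for total variation.

PROPOSITION 1.1. *There is a functional on $D[-\infty,\infty]$, Lipschitz for the supremum norm, which at each continuous law $P$ is compactly differentiable but is not Fréchet differentiable for any universal Donsker class.*

PROOF. Let $T(F):=\sup_{k\ge1}(F(k)-F(k-)-1/k)^+$. The jumps at $k$ of a function in $D[-\infty,\infty]$ tend to 0, so all directional derivatives at $P$ vanish. As $T$ is Lipschitz, the convergence is uniform on compact sets of directions. For a universal Donsker class $\mathscr F$, the numbers $\|\delta_k-P\|_{\mathscr F}$ are bounded [Dudley (1987), Proposition 1.1]. A Fréchet derivative would vanish at each $\delta_k-P$. But $Q:=P+(2/k)(\delta_k-P)$ has $T(Q)=1/k$ and $\|Q-P\|_{\mathscr F}=O(1/k)$. □

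For i.i.d. samples, asymptotic normality can often be proved with no Donsker class, as in Jourdain and Tse (2021). A Fréchet bound, being deterministic, also applies to samples which depend on one another in an arbitrary way. For quadratic functionals of VC type with $\beta\le1$, the bounds found here give the exact worst-case exponent in that situation (Corollary 5.6). Whether the critical order itself is attained is not decided in this paper, nor is the critical order found for kernels which are not of VC type.

Section 2 constructs the norms and proves their Donsker properties. Section 3 gives a duality lemma and an inequality of Young's type. Section 4 contains the criteria for differentiability, and Section 5 determines the critical order.

**2. Slices, p-variation and Donsker classes.** Except in the lower bounds of Section 5, a *class* is a uniformly bounded, image admissible Suslin family of Borel functions. All the constructions below preserve this measurability condition. Let $\operatorname{aco}\mathscr F$ be the set of finite sums $\sum c_if_i$ with $f_i\in\mathscr F$ and $\sum|c_i|\le1$. Constants $C$ may change from line to line.

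For a finitely supported law $Q$ and i.i.d. $N(0,1)$ variables $g_x$, let
$$Z_Q(f):=\sum_xQ(\{x\})^{1/2}g_xf(x),\qquad \ell_Q(\mathscr F):=E\sup_{f\in\mathscr F}|Z_Q(f)|.$$
Taking suprema over all such $Q$, put $\ell(\mathscr F):=\sup_Q\ell_Q(\mathscr F)$ and
$$\kappa(\varepsilon,\mathscr F):=\sup_Q\ell_Q(\{f-g: f,g\in\mathscr F,\ \|f-g\|_{L^2(Q)}\le\varepsilon\}).$$
Giné and Zinn (1991) proved that $\mathscr F$ is a uniform Donsker class if and only if
$$\ell(\mathscr F)<\infty\quad\text{and}\quad\lim_{\varepsilon\downarrow0}\kappa(\varepsilon,\mathscr F)=0.\tag{2.1}$$
Let $N(\varepsilon,\mathscr F)$ be the supremum over $Q$ of the $\varepsilon$-covering numbers of $\mathscr F$ in $L^2(Q)$. The entropy bound for Gaussian processes gives (2.1) if $\log N(\varepsilon,\mathscr F)=O(\varepsilon^{-w})$ for some $w<2$. By symmetrization and equivalence of Gaussian moments,
$$E\|P_n-P\|_{\mathscr F}^2\le C\ell(\mathscr F)^2/n\quad\text{for all }P\text{ and }n.\tag{2.2}$$
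The Gaussian inequalities used here are in Ledoux and Talagrand (1991).

Let $\mathscr F$ be bounded by 1. For $0<\delta\le2$, its *slices* of height at most $\delta$ form the class
$$\mathscr S_\delta(\mathscr F):=\{(f-a)^+\wedge b: f\in\mathscr F,\ |a|\le1,\ 0<b\le\delta\}.$$
Taking $a=-1$ and $b=2$ shows that $\|\cdot\|_{\mathscr F}\le\|\cdot\|_{\mathscr S_2(\mathscr F)}$ on $\mathscr M_0$. Thin slices can always be magnified without losing the uniform Donsker property.

THEOREM 2.1. *For each uniform Donsker class $\mathscr F$ bounded by 1, there are numbers $\delta_j\downarrow0$ such that*
$$\mathscr G:=\mathscr F\cup\bigcup_{j\ge1}2^j\mathscr S_{\delta_j}(\operatorname{aco}\mathscr F)$$
*is a uniform Donsker class.*

The permanence properties needed are essentially known [Giné and Zinn (1991); Bousquet, Koltchinskii and Panchenko (2002)]. A proof is included.

LEMMA 2.2. *Condition (2.1) is equivalent to the following.*

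$(*)$ *For each $\eta>0$ there is an $N$ such that, for each finitely supported $Q$, $\mathscr F$ is a union of at most $N$ cells, and the set $\Delta$ of differences of two functions from the same cell has $\ell_Q(\Delta)\le\eta$.*

*It is preserved by finite unions, sums, scalar multiples, passage to $\operatorname{aco}\mathscr F$, and passage to $\{f^+:f\in\mathscr F\}$.*

PROOF. Assume (2.1). By Sudakov's inequality, there is a least $D(\varepsilon)<\infty$ such that, for every $Q$, $\mathscr F$ is a union of $D(\varepsilon)$ cells of $L^2(Q)$-diameter at most $\varepsilon$. This gives $(*)$.

Conversely, $(*)$ gives $\ell(\mathscr F)\le\eta+N\sup_{\mathscr F}\sup|f|$. For each ordered pair of cells which contain two functions within $\varepsilon$ of each other, fix two such functions. It follows that $\kappa(\varepsilon,\mathscr F)\le2\eta+N^2\varepsilon$, so (2.1) holds.

Finite unions, sums and multiples clearly preserve $(*)$. Choose $u_i$ in the $i$th cell. Each member of $\operatorname{aco}\mathscr F$ is $\sum_{i\le N}t_iu_i+v$ with $\sum|t_i|\le1$ and $v\in\operatorname{aco}\Delta$. Dividing the possible vectors $t$ into finitely many sets of $\ell^1$-diameter at most $\eta$ gives $(*)$ for $\operatorname{aco}\mathscr F$, with bound $2\eta+\eta\ell(\mathscr F)$.

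For positive parts, Sudakov's inequality applied within each cell gives
$$\log D(\varepsilon/2)\le\log D(\varepsilon)+C\varepsilon^{-2}\kappa(\varepsilon,\mathscr F)^2.$$
Hence $\varepsilon^2\log D(\varepsilon)\to0$. For a cell $A$ of diameter at most $\varepsilon$, let $Y_A:=\sup_{f,g\in A}Z_Q(f^+-g^+)$. The Sudakov–Fernique comparison gives $EY_A\le\kappa(\varepsilon,\mathscr F)$. By Gaussian concentration,
$$E\max_AY_A\le\kappa(\varepsilon,\mathscr F)+\varepsilon(2\log D(\varepsilon))^{1/2}\to0.\qquad\square$$

PROOF OF THEOREM 2.1. By the lemma, $\mathscr K:=\{(f-a)^+:f\in\operatorname{aco}\mathscr F,\ |a|\le3\}$ satisfies (2.1). We have
$$(f-a)^+\wedge b=(f-a)^+-(f-a-b)^+,$$
a difference of two members of $\mathscr K$ which are uniformly within $b$ of each other. So $\mathscr S_\delta:=\mathscr S_\delta(\operatorname{aco}\mathscr F)$ satisfies (2.1), and $\ell(\mathscr S_\delta)\le\kappa(\delta,\mathscr K)$. Choose decreasing $\delta_j\le4^{-j}$ with $\ell(\mathscr S_{\delta_j})\le4^{-j}$. The part of $\mathscr G$ with $j\le J$ satisfies $(*)$. The rest can be taken as one more cell, which adds at most $2^{1-J}$ to $\ell_Q(\Delta)$. □

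Magnification by a power of the height gives the extension of $p$-variation. From now on, $1<p<\infty$ and $p^{-1}+q^{-1}=1$.

DEFINITION. For $\mathscr F$ bounded by 1, let
$$\mathscr F^{(p)}:=\{b^{-1/p}((f-a)^+\wedge b):f\in\mathscr F,\ |a|\le1,\ 0<b\le2\}.$$
The *$p$-variation seminorm relative to $\mathscr F$* is
$$\|\mu\|_{p,\mathscr F}:=\|\mu\|_{\mathscr F^{(p)}}=\sup_{0<\delta\le2}\delta^{-1/p}\|\mu\|_{\mathscr S_\delta(\mathscr F)}.$$

To explain the name, let $\mathscr F:=\operatorname{aco}\{1_{]-\infty,x]}:x\in\mathbb R\}$. Let $\mu\in\mathscr M_0$ have distribution function $G$, with classical $p$-variation seminorm $\|G\|_{(p)}$. Then
$$\|\mu\|_{p,\mathscr F}\le\|G\|_{(p)},\qquad \|G\|_{(r)}\le C_{p,r}\|\mu\|_{p,\mathscr F}\quad\text{for }r>p.\tag{2.3}$$
Indeed, if $f\in\mathscr F$ crosses the level $t$ exactly $n(t)$ times, then $|\mu(f>t)|\le n(t)^{1/q}\|G\|_{(p)}$ and $\int n(t)\,dt\le1$. Integration over $[a,a+b]$ and Hölder's inequality give the first bound. For disjoint intervals $I_i=]x_i,y_i]$, $i\le k$, the function $(2k)^{-1}\sum\pm1_{I_i}$ differs by a constant from a slice of height $1/k$. So the $k$th largest increment of $G$ in any partition is at most $2k^{-1/p}\|\mu\|_{p,\mathscr F}$, which gives the second.

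THEOREM 2.3. *Let $\mathscr F$ be bounded by 1, with $\log N(\varepsilon,\mathscr F)=O(\varepsilon^{-w})$, $w>0$. Then $\log N(\varepsilon,\mathscr F^{(p)})=O(\varepsilon^{-wq})$. Hence $\mathscr F^{(p)}$ is a uniform Donsker class if $q<2/w$.*

PROOF. Members of $\mathscr F^{(p)}$ with $b\le\varepsilon^q$ are bounded by $\varepsilon$. For $b\ge\varepsilon^q$, the function $b^{-1/p}((u-a)^+\wedge b)$ is Lipschitz in each of $u,a,b$ with constant $\varepsilon^{-q/p}$. Approximating $f,a,b$ within $\varepsilon^q$ therefore gives
$$N(3\varepsilon,\mathscr F^{(p)})\le1+C\varepsilon^{-2q}N(\varepsilon^q,\mathscr F).\qquad\square$$

For the class in (2.3) any $w>1$ will do [Dudley (1987), Theorem 5.1], and we recover the range $p>2$ of Dudley (1992).

**3. Duality and an inequality of Young's type.** On the line, $p$-variation is closely related to interpolation between total variation and the supremum norm [Bergh and Peetre (1974); Pisier and Xu (1987)]. The next lemma gives a decomposition of that kind without leaving the set of laws. Smirnov and Vershynin (2025, 2026) construct related modifications of empirical measures for half-lines and orthants.

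In this section, $\mathscr F=\operatorname{aco}\mathscr F$ and $\mathscr F$ is bounded by 1.

LEMMA 3.1. *If $P,Q$ are laws and $\|Q-P\|_{\mathscr S_\delta(\mathscr F)}\le\rho$, there is a law $Q'$ with*
$$\|Q'-P\|_{TV}\le2\rho/\delta,\qquad\|Q-Q'\|_{\mathscr F}\le\rho.$$

PROOF. Let $\alpha:=\rho/\delta$. If $\alpha\ge1$, take $Q'=Q$. Otherwise let $K$ be the set of laws $Q'\le P+Q$ with $\|Q'-P\|_{TV}\le2\alpha$. Their densities form a convex, weakly compact subset of $L^2(P+Q)$. By the minimax theorem it suffices to find, for each $f\in\mathscr F$, some $Q'\in K$ with $(Q-Q')f\le\rho$.

Put $A(t):=P(f\le t)$ and $B(t):=Q(f>t)$. On $]0,1[$, let $f_1$ be the increasing rearrangement of $f$ under $P$ and $f_2$ its decreasing rearrangement under $Q$. Let $u_0$ be the length of the initial interval of $]0,\alpha[$ on which $f_2>f_1$. Remove from $P$ a part of mass $u_0$ where $f$ is smallest, and add a part of $Q$ of mass $u_0$ where $f$ is largest. This gives $Q'\in K$ with
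$$(Q'-P)f=\int_0^\alpha(f_2-f_1)^+\,du=\int_{-1}^1\min(\alpha,A(t),B(t))\,dt.$$

Also $(Q-P)f=\int_{-1}^1D(t)\,dt$, where $D:=A+B-1\le\min(A,B)$. The set $I:=\{\min(A,B)>\alpha\}$ is a subinterval of $[-1,1]$, and
$$(Q-Q')f\le\int_I(D(t)-\alpha)\,dt.$$
Now $\int_a^{a+b}D(t)\,dt=(Q-P)((f-a)^+\wedge b)$. Dividing $I$ into at most $1+|I|/\delta$ intervals of length at most $\delta$ gives $\int_ID\le\rho+\alpha|I|$, as required. □

The following plays the part of the inequality of Young (1936). The summation over scales in its proof is the usual one in bilinear interpolation.

THEOREM 3.2. *Let $0<\theta\le1$, and let $B$ be a symmetric bilinear map from $\mathscr M_0\times\mathscr M_0$ into a normed space, with*
$$|B(\mu,\nu)|\le\|\mu\|_{\mathscr F}^\theta\|\mu\|_{TV}^{1-\theta}\|\nu\|_{TV}.\tag{3.1}$$
*Then for $p>2$ and all laws $P,Q$,*
$$|B(Q-P,Q-P)|\le C_p\|Q-P\|_{p,\mathscr F}^{\theta q}.$$

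PROOF. Let $s:=\|Q-P\|_{p,\mathscr F}$. The cases $s=0$ and $s\ge1$ follow directly from (3.1). Otherwise let $J$ be the least integer with $2^{-J}\le s^q$. For $0\le j<J$, Lemma 3.1 with $\delta=2^{-j}$ gives laws $Q^{(j)}$ with
$$\|Q^{(j)}-P\|_{TV}\le2s2^{j/q},\qquad\|Q-Q^{(j)}\|_{\mathscr F}\le s2^{-j/p}.$$
These bounds also hold for $Q^{(-1)}:=P$ and $Q^{(J)}:=Q$. So $Q-P=\sum_{j=0}^J\mu_j$, where $\mu_j:=Q^{(j)}-Q^{(j-1)}$ has $\|\mu_j\|_{TV}\le4s2^{j/q}$ and $\|\mu_j\|_{\mathscr F}\le4s2^{-j/p}$. Thus
$$|B(Q-P,Q-P)|\le2\sum_{i\le j}|B(\mu_j,\mu_i)|\le32s^2\sum_{0\le i\le j\le J}2^{i/q}2^{j(1/q-\theta)}.$$
Since $2/q-\theta\ge2/q-1>0$, this is at most $C_ps^22^{J(2/q-\theta)}$. Finally, $2^J\le2s^{-q}$. □

**4. Criteria for Fréchet differentiability.** Call $T$ *stable* at $P$ for $\mathscr F$ if for each $\varepsilon>0$ there is an $\eta>0$ such that $|T(Q)-T(Q')|\le\varepsilon s$ whenever
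$$0<s\le\eta,\qquad\|Q-P\|_{\mathscr F}\le s,\qquad\|Q'-Q\|_{\mathscr F}\le\eta s.$$

THEOREM 4.1. *A functional $T$ is Fréchet differentiable at $P$ for some uniform Donsker class if and only if both of the following hold.*

(a) *$T$ has a Fréchet derivative $L$ at $P$ for $\|\cdot\|_{TV}$.*

(b) *For some uniform Donsker class $\mathscr F$ bounded by 1, $T$ is stable at $P$ and $L$ is bounded for $\|\cdot\|_{\mathscr F}$.*

*In that case $T$ is differentiable at $P$ for the class $\mathscr G$ of Theorem 2.1, and for each seminorm $\|\cdot\|_{p,\operatorname{aco}\mathscr F}$. Given (a), condition (b) holds if $T$ is Lipschitz for $\|\cdot\|_{\mathscr F}$ near $P$.*

PROOF. Suppose $T$ is differentiable for $\|\cdot\|_{\mathscr F}$, where we may take $\mathscr F$ bounded by 1. Then (a) holds because $\|\cdot\|_{\mathscr F}\le\|\cdot\|_{TV}$. In the definition of stability we have $|T(Q)-T(Q')|\le\|L\|\eta s+o(s)$, so (b) holds.

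Conversely, given $\varepsilon$, choose $\eta\le\varepsilon$ by stability, and fix $j$ with $2^{-j}\le\eta$. Let $\|Q-P\|_{\mathscr G}\le s$, where $0<s\le\eta$. Lemma 3.1, applied to $\operatorname{aco}\mathscr F$, gives $Q'$ with $\|Q'-P\|_{TV}\le2\eta s/\delta_j$ and $\|Q-Q'\|_{\mathscr F}\le\eta s$. Then
$$|R(P,Q)|\le|T(Q)-T(Q')|+|L(Q-Q')|+|R(P,Q')|\le(1+\|L\|)\varepsilon s+o(s).$$
For the $p$-variation seminorm, use $2\|Q-P\|_{p,\operatorname{aco}\mathscr F}\le s$ and replace $\delta_j$ by a $\delta$ with $\delta^{1/p}\le\eta$.

A Lipschitz functional is clearly stable. Its derivative is bounded, since for laws $Q,Q'$,
$$L(Q-Q')=\lim_{t\downarrow0}t^{-1}[T(P+t(Q-P))-T(P+t(Q'-P))].\qquad\square$$

In particular, by (2.3), a functional on the line which is Lipschitz for the supremum norm has the same points of differentiability for all the classical $p$-variation norms, $1\le p<\infty$.

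For uniform differentiability, only derivatives toward point masses need be computed.

THEOREM 4.2. *A Borel function $T:\mathscr P\to\mathbb R$ is uniformly Fréchet differentiable for some uniform Donsker class if and only if the following hold.*

(a) *The limit $\psi_P(x):=\lim_{t\downarrow0}t^{-1}[T((1-t)P+t\delta_x)-T(P)]$ exists uniformly in $P$ and $x$.*

(b) *$\Psi:=\{\psi_P:P\in\mathscr P\}$ is a uniformly bounded uniform Donsker class.*

(c) *$T$ is consistent, that is, $T(P_n)\to T(P)$ in probability for each $P$.*

*Then $L_P\mu=\mu\psi_P$, and $T(P_n)=T(P)+(P_n-P)\psi_P+o_p(n^{-1/2})$ uniformly in $P$.*

PROOF. Whenever (a) holds, $\psi_P(x)$ is jointly Borel, so $\Psi$ is image admissible Suslin.

Suppose $T$ is uniformly differentiable for a uniform Donsker class $\mathscr G$. Then (a) holds, with $\psi_P(x)=L_P(\delta_x-P)$ uniformly bounded, and (c) follows from (2.2). For some $K$, we have $|\mu\psi_P|\le K\|\mu\|_{\mathscr G}$ for all $P$ and all finitely supported $\mu\in\mathscr M_0$. By the bipolar theorem, on each finite set $\Psi$ lies in the closure of the fixed class $K\operatorname{aco}\mathscr G+[-K',K']$, for a suitable $K'$. Condition (2.1) involves only finite sets, so Lemma 2.2 gives (b).

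Now assume (a)–(c), and multiply $T$ by a constant so that $|\psi_P|\le1$. Write $P_{(t)}:=P+t(Q-P)$. We first show that for finitely supported $P,Q$,
$$T(Q)-T(P)=\int_0^1(Q-P)\psi_{P_{(t)}}\,dt.\tag{4.1}$$
Let $x_1,\dots,x_k$ be the points of the two supports. For $0\ne v\in[0,\infty[^k$ put
$$|v|:=\sum v_i,\qquad\bar v:=|v|^{-1}\sum v_i\delta_{x_i},\qquad S(v):=T(\bar v).$$
By (a), the right difference quotients of $S$ in the $i$th variable converge to $\psi_{\bar v}(x_i)/|v|$, uniformly for $|v|\ge1/2$. In particular they are bounded for small steps. Comparing two nearby points with their coordinatewise maximum shows that $S$ is continuous. Its right partial derivatives, being uniform limits of continuous functions, are continuous too. So $S$ is $C^1$, and (4.1) follows.

It follows that $|T(Q)-T(P)|\le\|Q-P\|_\Psi$ for finitely supported laws. By (c) and (2.2), each $P$ is a $\|\cdot\|_\Psi$-limit of finitely supported laws along which $T$ converges to $T(P)$. So the inequality holds for all laws. If $e(t)$ is the uniform error in (a), then
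$$\sup|\psi_Q-\psi_P|\le2e(t)+2t^{-1}\|Q-P\|_\Psi.$$
Hence $P\mapsto\psi_P$ is uniformly continuous from $\|\cdot\|_\Psi$ to the supremum norm. The same approximation now extends (4.1) to all laws.

Take $\mathscr G$ and $\delta_j$ from Theorem 2.1 with $\mathscr F=\Psi$. Let $f_t:=(\psi_{P_{(t)}}-\psi_P)/2\in\operatorname{aco}\Psi$. Given $j$, if $\|Q-P\|_{\mathscr G}$ is small enough, independently of $P$, then $|f_t|\le\delta_j/2$ for all $t$. So $f_t+\delta_j/2\in\mathscr S_{\delta_j}(\operatorname{aco}\Psi)$, and
$$|T(Q)-T(P)-(Q-P)\psi_P|\le2\sup_t|(Q-P)f_t|\le2^{1-j}\|Q-P\|_{\mathscr G}.$$
The derivatives are uniformly bounded since $\Psi\subset\mathscr G$. The last assertion follows from (2.2). □

EXAMPLE. Let $X=[0,1]^d$, and let $T(P)$ be the squared $L^2$ Wasserstein distance from $P$ to Lebesgue measure $\lambda$. Then $T$ is uniformly differentiable for some uniform Donsker class if and only if $d\le3$. [For limit distributions in this range see Hundrieser et al. (2024).]

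To see this, let $V$ be the compact set of functions on $X$ which vanish at 0 and are suprema of affine functions with gradients in $X$. Let $v^*(y):=\max_{x\in X}(x\cdot y-v(x))$. By duality, $T(P)$ is the maximum over $V$ of $P(|x|^2-2v)+\lambda(|y|^2-2v^*)$. The maximizer $v_P$ is unique by Brenier (1991), so it is uniformly continuous in $P$ on the weakly compact set $\mathscr P$. Each $v\in V$ occurs, for $P=\lambda\circ(\nabla v^*)^{-1}$.

Put $\phi_P:=|x|^2-2v_P$. The quotient in (a) lies between $(\delta_x-P)\phi_P$ and $(\delta_x-P)\phi_{(1-t)P+t\delta_x}$, so (a) holds. Condition (c) holds by continuity, and (b) reduces to the uniform Donsker property of $V$. Now $\log N(\varepsilon,V)=O(\varepsilon^{-d/2})$ [Bronshtein (1976)]. Adding disjoint smooth bumps of width $\varepsilon^{1/2}$ and heights $\pm c\varepsilon$ to $(|x|^2+\sum x_i)/4$ gives a lower bound of the same order. For $d\ge4$ this contradicts $\varepsilon^2\log D(\varepsilon)\to0$, which was shown in the proof of Lemma 2.2.

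More smoothness for total variation gives a remainder of higher order.

THEOREM 4.3. *Let $\mathscr F=\operatorname{aco}\mathscr F$ be bounded by 1, with $\log N(\varepsilon,\mathscr F)=O(\varepsilon^{-w})$, $1\le w<2$. Let $U$ be a convex set of laws. Let $T$ be a Banach-valued function on the signed measures of mass 1 within total variation distance $r>0$ of $U$. Suppose $T$ is Lipschitz for $\|\cdot\|_{\mathscr F}$ and has bounded derivatives of each order for $\|\cdot\|_{TV}$. Then for $1<\gamma<q<2/w$, the class $\mathscr F^{(p)}$ is uniform Donsker and*
$$|R(P,Q)|\le C\|Q-P\|_{p,\mathscr F}^\gamma,\qquad P,Q\in U.$$

PROOF. The Donsker property is Theorem 2.3. Choose $k$ such that $\theta:=1-1/k$ has $\theta q\ge\gamma$. For $P\in U$ and $\mu,\nu\in\mathscr M_0$ of total variation 1, let $\phi(t):=DT_{P+t\nu}(\mu)$. On $[0,r/2]$ we have $|\phi|\le C\|\mu\|_{\mathscr F}$ and $|\phi^{(k)}|\le C$. Taylor's formula and the equivalence of norms on polynomials of degree less than $k$ give
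$$|\phi'(0)|\le C(u^{-1}\|\mu\|_{\mathscr F}+u^{k-1}),\qquad0<u\le r/2.$$
Optimizing in $u$ gives $|D^2T_P(\mu,\nu)|\le C\|\mu\|_{\mathscr F}^\theta$. So a fixed multiple of $D^2T_P$ satisfies (3.1). Apply Theorem 3.2 to
$$R(P,Q)=\int_0^1(1-t)D^2T_{P_{(t)}}(Q-P,Q-P)\,dt.\qquad\square$$

**5. Multilinear functionals and the order of the remainder.** Let $m\ge2$, let $h$ be a symmetric Borel function on $X^m$ with $|h|\le1$, and let
$$T(P):=\int h\,dP^m.$$
For $z\in X^{m-2}$ put $h_z(x,y):=h(x,y,z)$. For a finite measure $\tau$ put $H_\tau:=\int h_z\,d\tau^{m-2}(z)$. If $m=2$, both are just $h$. For any kernel $H$ on $X^2$, write $H(\mu,\nu):=\iint H\,d\mu\,d\nu$. The derivative of $T$ along segments is $L_P\mu=m\int h\,d(\mu\times P^{m-1})$, with remainder
$$R(P,Q)=m(m-1)\int_0^1(1-t)H_{P_{(t)}}(Q-P,Q-P)\,dt.\tag{5.1}$$

Let $\sigma_n(H)$ be the supremum, over finitely supported laws $P,Q$, of the $n$th singular value of the integral operator with kernel $H$ from $L^2(Q)$ to $L^2(P)$. Define
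$$\sigma_n:=\sup_z\sigma_n(h_z),\qquad\beta:=\sup\{b:\sigma_n=O(n^{-b})\}.$$
The Hilbert–Schmidt norms are at most 1, so $\beta\ge1/2$.

The *sections* of $h$ form the class $\mathscr H:=\{h(\cdot,y):y\in X^{m-1}\}$. Say that $\mathscr H$, or $h$, is of *VC type* with exponent $V>0$ if $N(\varepsilon,\mathscr H)=O(\varepsilon^{-V})$. A class of sets which cuts out $O(n^d)$ subsets of any $n$ points has this property for all $V>2d$ [Dudley (1978), Section 7]. Finally, put
$$\mathscr F_z:=\operatorname{aco}\{h_z(\cdot,y):y\in X\},\qquad\mathscr F:=\bigcup_z\mathscr F_z.$$

In the negative statements below, a $P$-Donsker class may be any subset of $\mathscr L^2(P)$ with the Donsker property for that one law. It need not be bounded.

THEOREM 5.1. (a) *Let $h$ be of VC type with exponent $V$. Then $\beta\ge1/2+1/V$. If $1<q<\min(2,2\beta)$, then $\mathscr F^{(p)}$ is a uniform Donsker class, $T$ is uniformly Fréchet differentiable for it, and*
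$$|R(P,Q)|\le C\|Q-P\|_{p,\mathscr F}^q\quad\text{for all laws }P,Q.$$

(b) *If $T$ is not affine, there is a law $P$ with countable support such that no $P$-Donsker class gives a remainder at $P$ of order greater than $\min(2,2\beta)$.*

So for nonaffine $T$ of VC type, $\min(2,2\beta)$ will be called the *critical order*. For quadratic functionals with indicator kernels, the VC hypothesis is necessary even for differentiability.

THEOREM 5.2. *Let $m=2$ and let $h$ be an indicator function. The following are equivalent.*

(i) *The sections of $h$ form a VC class.*

(ii) *$T$ is uniformly Fréchet differentiable for some uniform Donsker class, with a remainder of order greater than 1.*

(iii) *At each law $P$, $T$ is Fréchet differentiable for some $P$-Donsker class.*

The upper bound depends on the next lemma. Its proof uses the halving method of discrepancy theory [Beck and Fiala (1981); Matoušek, Welzl and Wernisch (1993)]. Spectral bounds for such approximations also occur in kernel quadrature [Hayakawa, Oberhauser and Lyons (2022)].

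LEMMA 5.3. *Let $\{h_z\}$ be any family of kernels bounded by 1, not necessarily symmetric, with $\sup_z\sigma_n(h_z)=O(n^{-b})$, $b>0$. Suppose the functions $h_z(\cdot,y)$ form a class $\mathscr H$ of VC type. Then $\log N(\varepsilon,\bigcup_z\mathscr F_z)=O(\varepsilon^{-1/b}\log(1/\varepsilon))$.*

PROOF. Fix $z$ and a finitely supported $P$. Let $f=\int h_z(\cdot,y)\,dQ(y)$, where $Q$ is a law on exactly $N\ge2$ points, and put $j:=\lfloor N/2\rfloor$. Let $W\subset L^2(Q)$ be the orthogonal complement of the constants and the first $j-1$ right singular vectors. It has codimension at most $j$, and the operator has norm at most $CN^{-b}$ on it.

An extreme point $\phi$ of $W\cap\{|\phi|\le1\}$ equals $\pm1$ at $N/2$ or more of the points. Changing its sign if necessary, it equals $-1$ at $N/4$ or more. Then $(1+\phi)Q$ is a law on at most $3N/4$ points, and using it in place of $Q$ changes $f$ by at most $CN^{-b}$ in $L^2(P)$. Repeat until at most $n$ points remain. The errors sum geometrically to at most $Cn^{-b}$.

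Treating positive and negative coefficients separately, each member of $\bigcup_z\mathscr F_z$ is within $\varepsilon$ of a sum $\sum_{i\le2n}c_ig_i$, with $g_i\in\mathscr H$, $\sum|c_i|\le1$ and $n=O(\varepsilon^{-1/b})$. Approximate the $g_i$ within $\varepsilon$ in $L^2(P)$, and $(c_i)$ within $\varepsilon$ in $\ell^1$. This gives a $3\varepsilon$-net of at most $(3N(\varepsilon,\mathscr H)/\varepsilon)^{2n}$ functions. □

PROOF OF THEOREM 5.1(a). Cover $\mathscr H$ by $n$ balls of radius $Cn^{-1/V}$ in $L^2(P)$, and replace each $h_z(\cdot,y)$ by the center of its ball. The new operator has rank at most $n$, and the Hilbert–Schmidt error is at most $Cn^{-1/V}$. So $\sigma_{2n}\le Cn^{-1/2-1/V}$.

By Lemma 5.3, $\log N(\varepsilon,\mathscr F)=O(\varepsilon^{-w})$ for each $w>1/\beta$. Theorem 2.3 then gives the Donsker property. Since $|h_z(\mu,\nu)|\le\|\mu\|_{\mathscr F_z}\|\nu\|_{TV}$, Theorem 3.2 with $\theta=1$ gives
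$$|h_z(Q-P,Q-P)|\le C_p\|Q-P\|_{p,\mathscr F_z}^q\le C_p\|Q-P\|_{p,\mathscr F}^q.$$
Insert this in (5.1). Also, $|L_P\mu|\le m\|\mu\|_{\mathscr F}\le2m\|\mu\|_{p,\mathscr F}$. □

The lower bounds come from coupling two samples. A norm controls each sample separately, and so cannot detect their dependence. Lyons (1991) used this idea, with Brownian motions, to exclude a continuous extension of the Stieltjes integral. Let
$$\rho_n(H;Q,Q'):=\sup E|H(Q_n-Q,Q_n'-Q')|,$$
where the supremum is over all joint distributions of an i.i.d. sample of size $n$ from $Q$ and one from $Q'$.

LEMMA 5.4. *Let $P$ have countable support. Suppose the remainder at $P$ has order $\gamma$ for a $P$-Donsker class $\mathscr G$, where $1\le\gamma<2$. Then there is a $C$ such that*
$$\rho_n(H_P;Q,Q')\le Ca^{-2}n^{-\gamma/2}$$
*whenever $n\ge4$, $a>0$, and $Q,Q'$ are finitely supported laws with $P\ge a(Q+Q')$.*

PROOF. Write $\|\cdot\|:=\|\cdot\|_{\mathscr G}$. For a $P$-Donsker class and $\gamma<2$, we have $E\|P_M-P\|^\gamma\le CM^{-\gamma/2}$ for all $M$ [van der Vaart and Wellner (1996), Section 2.3]. Taking $M=1$ shows that $\|\mu\|<\infty$ for each $\mu\in\mathscr M_0$ carried by finitely many atoms of $P$. In these directions a Fréchet derivative must equal $L_P$, and only these directions will be used.

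The function $R$ in (5.1) is bounded, so $|R(P,P+\mu)|\le C\|\mu\|^\gamma$ whenever $P+\mu$ is a law. Now $R(P,P+t\mu)$, $0\le t\le1$, is a polynomial of degree at most $m$, and the coefficient of $t^2$ is $\binom m2H_P(\mu,\mu)$. Hence $|H_P(\mu,\mu)|\le C\|\mu\|^\gamma$. Apply this to $\mu:=a(Q_n-Q)$, to $\nu:=a(Q_n'-Q')$ and to $\mu+\nu$. It gives
$$a^2|H_P(Q_n-Q,Q_n'-Q')|\le C(\|\mu\|^\gamma+\|\nu\|^\gamma).$$

It remains to bound $E\|\mu\|^\gamma$. Write $P=aQ+(1-a)P'$. Generate a sample of size $M:=\lceil2n/a\rceil$ from $P$ by first drawing labels which select $Q$ or $P'$. Subtract from $M(P_M-P)$ its conditional expectation given the labels. The result has $\gamma$th moment of its norm at most $CM^{\gamma/2}$.

Given the labels, it is a sum of independent centered terms, and by Jensen's inequality omitting terms cannot increase that moment. By Chebyshev's inequality, at least $n$ labels select $Q$ with probability at least $1/2$. So $n^\gamma E\|Q_n-Q\|^\gamma\le CM^{\gamma/2}$, and $E\|\mu\|^\gamma\le C(a/n)^{\gamma/2}\le Cn^{-\gamma/2}$. The same holds for $\nu$. □

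LEMMA 5.5. *Let $n\ge4$ and $\sigma_{2n+1}>2\lambda>0$. There are a point $z$, a finitely supported law $Q$ and a linear functional $\Lambda$ on bounded kernels such that $|\Lambda(h_z)|\ge\lambda$ and $|\Lambda(H)|\le\sup|H|$, and*
$$|\Lambda(H)|\le n^{-2}+300(\log n)\rho_n(H;Q,Q)\quad\text{whenever }|H|\le1.$$

PROOF. Choose $z$ and two finitely supported laws for which the $(2n+1)$st singular value exceeds $2\lambda$. Let $\bar Q$ be their average. The operator factors through the symmetric operator with kernel $h_z$ on $L^2(\bar Q)$, with both outer factors of norm at most $2^{1/2}$. So the symmetric operator has $2n+1$ eigenvalues of modulus greater than $\lambda$, and $n+1$ of them have the same sign. The span of the corresponding eigenfunctions contains orthonormal functions $e_1,\dots,e_n$ of mean 0. Put
$$\Lambda(H):=n^{-1}\sum_{l=1}^nH(e_l\bar Q,e_l\bar Q).$$
The first two properties follow.

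Let $e:=(e_1,\dots,e_n)$ and $\chi:=|e|^2/n$, and define
$$Q:=\tfrac12(1+\chi)\bar Q,\qquad u:=\frac{2e}{n^{1/2}(1+\chi)}.$$
Then $Q$ is a law, $|u|\le1$, $Qu=0$ and $Q(uu^T)\le(2/n)I$.

Take $X_i,\tilde X_i,Y_i,\tilde Y_i$, $i\le n$, i.i.d. with law $Q$, and put $M_{ij}:=H(\delta_{X_i}-\delta_{\tilde X_i},\delta_{Y_j}-\delta_{\tilde Y_j})$. Since $Qu=0$,
$$E[M_{ij}\,u(X_i)\cdot u(Y_j)]=\Lambda(H).\tag{5.2}$$
Let $A$ and $A'$ be the matrices with rows $u(X_i)$ and $u(Y_j)$. The matrix $A^TA$ is a sum of independent positive semidefinite matrices of norm at most 1, with mean at most $2I$. For such a sum, the matrix Chernoff inequality [Tropp (2012), Theorem 1.1] gives
$$\Pr(\|A\|^2>t)\le n(2\mathrm e/t)^t,\qquad t\ge2\mathrm e.$$
With $t:=20\log n$, the event $\Omega:=\{\|A\|^2\le t,\ \|A'\|^2\le t\}$ thus has probability at least $1-2n^{-19}$. Let $U:=t^{-1}1_\Omega AA'^T$, so that $\|U\|\le1$.

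We now use a device of Krivine (1979). The operator norm is submultiplicative for entrywise products, so the matrix $(\sin(U_{ij}/2))$ has norm at most $\sinh(1/2)<1$. Given the $4n$ points, take jointly Gaussian standard normal vectors in $\mathbb R^n$ with this cross-covariance. Let $\varepsilon$ and $\varepsilon'$ be their vectors of signs. Each is uniformly distributed and independent of the points. By the arcsine formula, the conditional mean of $\varepsilon_i\varepsilon_j'$ is $U_{ij}/\pi$.

Let $Q_n^+$ be the empirical measure of the sample which uses $X_i$ if $\varepsilon_i=1$ and $\tilde X_i$ otherwise. Let $Q_n^-$ use the opposite choices. Define $Q_n'^{\pm}$ likewise from $Y,\tilde Y,\varepsilon'$. Each of the four samples is i.i.d. with law $Q$. So
$$S:=n^{-2}\sum_{i,j}\varepsilon_i\varepsilon_j'M_{ij}=H(Q_n^+-Q_n^-,Q_n'^+-Q_n'^-)$$
has $E|S|\le4\rho_n(H;Q,Q)$. By (5.2) and $|M_{ij}|\le4$, we have $|\pi t\,ES-\Lambda(H)|\le8n^{-19}\le n^{-2}$. As $80\pi<300$, the lemma follows. □

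PROOF OF THEOREM 5.1(b). Let $r:=m-2$. For $z=(z_1,\dots,z_r)$, $a>0$ and a finite measure $\tau$, write $\tau_S:=\tau+a\sum_{i\in S}\delta_{z_i}$. Polarization gives
$$\sum_{S\subset\{1,\dots,r\}}(-1)^{r-|S|}H_{\tau_S}=r!\,a^rh_z.\tag{5.3}$$

First let $\beta\ge1$. There are $z$ and a finitely supported $\mu\in\mathscr M_0$ with $h_z(\mu,\mu)\ne0$. Otherwise each $h_z$ would be a function of $x$ plus a function of $y$, and $T$ would be affine by (5.1). Apply (5.3) with $\tau=|\mu|$ and normalize. This gives a finitely supported $P$, charging each atom of $\mu$, with $H_P(\mu,\mu)\ne0$. Then $R(P,P+t\mu)$ has exact order $t^2$, while $\|t\mu\|_{\mathscr G}=O(t)$ for each $P$-Donsker class $\mathscr G$. So no order greater than 2 is possible.

Now let $\beta<1$. We construct finitely supported measures $0=\tau^{(0)}\le\tau^{(1)}\le\cdots$ and numbers $c_j>0$. At stage $j$, put
$$a_j:=2^{-j}m^{-2}\min(1,c_1,\dots,c_{j-1}).$$
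By the definition of $\beta$ and the monotonicity of $\sigma_n$, there is an $n_j\ge a_j^{-j}$ with $\sigma_{2n_j+1}>2n_j^{-\beta-1/j}$. Take $z$, $Q^{(j)}$ and $\Lambda_j$ from Lemma 5.5. Apply (5.3) with $a=a_j$ and $\tau=\tau^{(j-1)}+2a_jQ^{(j)}$. For some $S$, the measure $\tau^{(j)}:=\tau_S$ satisfies
$$|\Lambda_j(H_{\tau^{(j)}})|\ge2^{-r}a_j^rn_j^{-\beta-1/j}=:2c_j.$$

Stage $j$ adds mass at most $ma_j$. So the limit $\tau^{(\infty)}$ has mass at most 1, and $\|\tau^{(\infty)}-\tau^{(j)}\|_{TV}\le c_j/m$. Hence $\sup|H_{\tau^{(\infty)}}-H_{\tau^{(j)}}|\le c_j$. Let $P$ be $\tau^{(\infty)}$ normalized to mass 1. Then, for every $j$,
$$P\ge2a_jQ^{(j)},\qquad|\Lambda_j(H_P)|\ge c_j.$$

Suppose some $P$-Donsker class gave an order $\gamma>2\beta$. We may take $\gamma<2$. Lemmas 5.4 and 5.5 give $c_j\le Ca_j^{-2}n_j^{-\gamma/2}\log n_j$. Since $a_j\ge n_j^{-1/j}$, this implies
$$n_j^{\gamma/2-\beta-(m+1)/j}\le C\log n_j,$$
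which is false for large $j$. □

PROOF OF THEOREM 5.2. A VC class is of VC type, so (i) implies (ii) by Theorem 5.1(a). Clearly (ii) implies (iii).

Suppose (i) fails. Then every finite matrix of 0's and 1's occurs as $(h(x_u,y_v))$. Given $n$, let $N:=2n^2$. Index both rows and columns by $\{1,\dots,N\}\times\{0,1\}^N$, and let the entry in row $(i,B)$ and column $(j,C)$ be $B_j+C_i$ modulo 2. Let $Q$ and $Q'$ be the laws of $x_u$ and $y_v$ for uniform $u$ and $v$. Every row and every column has mean $1/2$.

Draw independent uniform rows $(i_s,B^s)$, $s\le n$, and independent uniform indices $j_t$, $t\le n$. With probability at least $1/2$, the $i_s$ are distinct and so are the $j_t$. On that event set $C^t_{i_s}:=1-B^s_{j_t}$ for all $s,t$. Choose all remaining digits of the $C^t$ by independent fair coins.

The copied digits are themselves independent and fair, so the columns $(j_t,C^t)$ are i.i.d. uniform. On the event just described all $n^2$ sampled entries are 1, and $h(Q_n-Q,Q_n'-Q')=1/2$. Thus $\rho_n(h;Q,Q')\ge1/4$.

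For $k\ge1$, put $a_k:=2^{-k-1}$ and construct such laws $Q^{(k)},Q'^{(k)}$ with $n=a_k^{-6}$. Let $P:=\sum_ka_k(Q^{(k)}+Q'^{(k)})$. If (iii) held, Lemma 5.4 with $\gamma=1$ would give $1/4\le Ca_k$ for all $k$. □

For two independent samples, $E|h(Q_n-Q,Q_n'-Q)|=O(1/n)$ for every bounded kernel. Under arbitrary dependence, the exponent is the one supplied by the $p$-variation bound.

COROLLARY 5.6. *Let $m=2$, let $h$ be of VC type with $\beta\le1$, and put $\rho_n:=\sup_Q\rho_n(h;Q,Q)$. Then*
$$\limsup_{n\to\infty}\frac{\log\rho_n}{\log n}=-\beta.$$

PROOF. We have
$$h(Q_n-Q,Q_n'-Q)=2R\big(Q,\tfrac12(Q_n+Q_n')\big)-\tfrac12R(Q,Q_n)-\tfrac12R(Q,Q_n').$$
Theorem 5.1(a) and (2.2) give $\rho_n=O(n^{-q/2})$ for $1<q<2\beta$. For $\beta<b<2$, Lemma 5.5 gives $n^{-b}\le n^{-2}+300\rho_n\log n$ for infinitely many $n$. □

COROLLARY 5.7. *Let $X=\mathbb R^d$.*

(a) *Suppose $h$ depends only on the coordinatewise order relations among its arguments, or only on the orientations of the simplices spanned by its arguments and finitely many fixed points. Then $h$ is of VC type and $\beta\ge1$. The critical order is 2 unless $T$ is affine.*

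(b) *For the correlation integral, with $h(x,y):=1\{|x-y|\le1\}$, the critical order is $1+1/d$.*

PROOF. (a) Each section is a linear combination, with bounded coefficients, of a bounded number of indicators of intersections of boundedly many half-spaces. So $h$ is of VC type.

Each $h_z$ is a bounded function of $D$ comparisons $1\{u(x)<v(y)\}$, with $D$ independent of $z$. This is clear for order relations. For orientations, a determinant containing both $x$ and $y$ has the form $l_1(x)l_2(y)-l_2(x)l_1(y)$ with $l_1,l_2$ affine. Its sign is determined by the signs of the four factors and by comparing $l_1/l_2$ at $x$ and at $y$. Thus $h_z$ is a linear combination, with bounded coefficients, of products of at most $D$ comparisons.

Fix finitely supported $P,Q$ and one comparison, and let $F(t):=P(u<t)$. Replace the comparison by
$$1\{\lfloor2^JF(u(x))\rfloor<\lfloor2^JF(v(y))\rfloor\}.$$
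For each $y$ this changes it on a set of $P$-measure at most $2^{-J}$. Splitting according to the first differing binary digit writes the new comparison as a sum of $J+1$ kernels of the form $1\{\xi(x)=\eta(y)\}$. Such kernels are closed under products, and have trace norm
$$\sum_c(P(\xi=c)Q(\eta=c))^{1/2}\le1.$$
So $\sigma_n\le C((J+1)^D/n+2^{-J/2})$. Take $J:=\lceil2\log_2n\rceil$.

(b) Unit balls cut out $O(n^d)$ subsets of $n$ points, so $\beta\ge(d+1)/(2d)$ by Theorem 5.1(a). For the reverse inequality, consider the periodic kernel $\sum_{v\in\{-1,0,1\}^d}h(x,y+4v)$ under the uniform law on $[0,4[^d$. Approximation by grids, in Hilbert–Schmidt norm, shows that each term has $n$th singular value at most $\sigma_n$. So the $(3^dn)$th singular value of the sum is at most $3^d\sigma_n$.

Its eigenvalues are the Fourier coefficients of the ball. By the asymptotics of Bessel functions they are
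$$c_d|\xi|^{-(d+1)/2}\big(\cos(\pi|\xi|/2-\theta_d)+o(1)\big),\qquad\xi\in\mathbb Z^d,$$
with $c_d>0$. If $\xi_1\ge|\xi|/2$, adding 1 to $\xi_1$ changes the phase by between $\pi/4$ and $\pi/2$. Then one of the two cosines has modulus at least $\sin(\pi/8)$. So for large $M$, at least $cM^d$ eigenvalues have modulus at least $cM^{-(d+1)/2}$. Hence $\beta=(d+1)/(2d)$. □

Part (a) covers Kendall's tau, Spearman's rho, Hoeffding's independence functional and simplicial depth at a point. Its proof also applies to the kernel $1\{x\le y\}$ of lower orthants. By Lemma 5.3, their absolutely convex hull satisfies the hypothesis of Theorem 2.3 for every $w>1$. So for multivariate distribution functions the uniform Donsker property holds for all $p>2$ in every dimension, and Theorem 4.3 gives every order below 2 for functionals satisfying its hypotheses. For unit balls, the corresponding range is $p>d+1$.

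## REFERENCES

BECK, J. and FIALA, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* **3** 1–8.

BERGH, J. and PEETRE, J. (1974). On the spaces $V_p$ $(0<p\le\infty)$. *Boll. Un. Mat. Ital.* (4) **10** 632–648.

BEUTNER, E. and ZÄHLE, H. (2014). Continuous mapping approach to the asymptotics of $U$- and $V$-statistics. *Bernoulli* **20** 846–877.

BOUSQUET, O., KOLTCHINSKII, V. and PANCHENKO, D. (2002). Some local measures of complexity of convex hulls and generalization bounds. *Lecture Notes in Comput. Sci.* **2375** 59–73. Springer, Berlin.

BRENIER, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44** 375–417.

BRONSHTEIN, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

CERREIA-VIOGLIO, S., MACCHERONI, F., MARINACCI, M., MONTRUCCHIO, L. and STANCA, L. (2024). Affine Gateaux differentials and the von Mises statistical calculus. arXiv:2403.07827.

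DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

DUDLEY, R. M. (1987). Universal Donsker classes and metric entropy. *Ann. Probab.* **15** 1306–1326.

DUDLEY, R. M. (1990). Nonlinear functionals of empirical measures and the bootstrap. In *Probability in Banach Spaces VII* 63–82. Birkhäuser, Boston.

DUDLEY, R. M. (1992). Fréchet differentiability, $p$-variation and uniform Donsker classes. *Ann. Probab.* **20** 1968–1982.

DUDLEY, R. M. (1994). The order of the remainder in derivatives of composition and inverse operators for $p$-variation norms. *Ann. Statist.* **22** 1–20.

DUDLEY, R. M. and NORVAIŠA, R. (1999). *Differentiability of Six Operators on Nonsmooth Functions and p-Variation. Lecture Notes in Math.* **1703**. Springer, Berlin.

GINÉ, E. and ZINN, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.* **19** 758–782.

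HAYAKAWA, S., OBERHAUSER, H. and LYONS, T. (2022). Positively weighted kernel quadrature via subsampling. *Adv. Neural Inform. Process. Syst.* **35**.

HUNDRIESER, S., KLATT, M., MUNK, A. and STAUDT, T. (2024). A unifying approach to distributional limits for empirical optimal transport. *Bernoulli* **30** 2846–2877.

JOURDAIN, B. and TSE, A. (2021). Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. *Electron. J. Probab.* **26**. arXiv:2002.01458.

KRIVINE, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* **31** 16–30.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

LYONS, T. (1991). On the non-existence of path integrals. *Proc. Roy. Soc. London Ser. A* **432** 281–290.

MATOUŠEK, J., WELZL, E. and WERNISCH, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica* **13** 455–466.

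PISIER, G. and XU, Q. (1987). Random series in the real interpolation spaces between the spaces $v_p$. *Lecture Notes in Math.* **1267** 185–209. Springer, New York.

SMIRNOV, G. and VERSHYNIN, R. (2025). Improving discrepancy by moving a few points. arXiv:2503.04100.

SMIRNOV, G. and VERSHYNIN, R. (2026). Random sets are close to low-discrepancy sets. arXiv:2607.12263.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

YOUNG, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67** 251–282.
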